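# SA²EG: Spectrum-Adaptive Anchored Extragradient and the Oracle Complexity of Moving Stiff Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how the pointwise spectrum of the Jacobian governs the oracle complexity of unconstrained Lipschitz monotone equations. Suppose that the $j$-th singular value of the Jacobian is at most $s_j$ almost everywhere, and that a solution lies within distance $D$. The singular vectors may change arbitrarily from point to point. We give a deterministic method, SA²EG, that reaches residual $\varepsilon$ in $\widetilde{\mathcal O}(\min_j j(1+s_jD/\varepsilon))$ operator evaluations without knowing any problem parameter. A variant for smooth convex minimization needs $\widetilde{\mathcal O}(\min_j j(1+\sqrt{s_jD^2/\varepsilon}))$ gradients. For every sequence $(s_j)$, both bounds are optimal in high dimension up to logarithmic factors, among deterministic algorithms and among randomized algorithms with bounded queries. The first upper bound covers smooth convex-concave minimax problems; its optimality is proved for general monotone operators. All results count oracle calls only, and the method uses exact centroids of truncated Gaussians.

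## 1 Introduction

We study the equation
$$F(z)=0,\qquad z\in\mathbb R^d, \tag{1}$$
where $F$ is monotone and $L$-Lipschitz. Smooth convex minimization and smooth convex-concave minimax optimization are special cases. If a solution lies within distance $D$ of the starting point, anchored extragradient methods reach $\|F(z)\|\le\varepsilon$ in $\mathcal O(LD/\varepsilon)$ evaluations, which is optimal in the worst case (Yoon & Ryu, 2021; Lee & Kim, 2021). The recent method MA⁴EG (Anonymous, 2026) attains this dependence on $\varepsilon$ without knowing $L$, and it also adapts to strong monotonicity.

However, these methods describe curvature by one number, so a single stiff direction forces short steps in all directions. Krylov methods avoid this on linear problems by eliminating the stiff directions one at a time. On a nonlinear problem there may be no fixed directions to eliminate. For example, let
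$$f=\eta\log\sum_{i=1}^r e^{f_i/\eta},$$
where the $f_i$ are convex, Lipschitz and $\lambda$-smooth. The Hessian of $f$ can have norm of order $1/\eta$. At most $r-1$ of its eigenvalues exceed $\lambda$, but their eigenvectors turn with the gradients $\nabla f_i(z)$.

We ask what a purely pointwise bound on the spectrum is worth. A Lipschitz operator $F$ has *profile* $s_1\ge s_2\ge\dots\ge0$ if
$$\sigma_j(\nabla F(z))\le s_j\qquad\text{for all } j \text{ and almost every } z. \tag{2}$$
Here $\sigma_j$ is the $j$-th largest singular value, taken to be zero for $j>d$. Define
$$M(t):=\min_{j\ge1}\,j\,(1+s_jt),\qquad M_{\rm cvx}(t):=\min_{j\ge1}\,j\,\bigl(1+\sqrt{s_jt}\bigr). \tag{3}$$

**Contributions.** We introduce the spectrum-adaptive anchored extragradient method (SA²EG) and prove lower bounds that match it for every profile. Up to logarithmic factors, the high-dimensional oracle complexities are as follows.

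| Problem and goal | General profile | $s_j=j^{-p}$, $D=1$ |
|---|---|---|
| Monotone equation, residual at most $\varepsilon$ | $M(D/\varepsilon)$ | $\varepsilon^{-1/\max\{1,p\}}$ |
| Convex minimization, optimality gap at most $\varepsilon$ | $M_{\rm cvx}(D^2/\varepsilon)$ | $\varepsilon^{-1/\max\{2,p\}}$ |

The choice $j=1$ in (3) recovers the rates of anchor acceleration and Nesterov acceleration. The choice $j=d+1$, with $s_{d+1}=0$, recovers the rate of cutting-plane methods. Intermediate choices give dimension-free bounds that depend only logarithmically on $L$ and require no continuity of the Jacobian. The lower bounds hold for deterministic algorithms and for randomized algorithms with bounded queries.

---

**Algorithm 1** SA²EG

Choose $z_0\in\mathbb R^d$ and $h_0>0$, and set $z=z_0$. A *mode* is a pair $(n,m)\in\{1,2,4,\dots\}^2$. Each mode stores its own step size, initially $h_0$.

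In round $t=0,1,2,\dots$, each mode with $nm\le 2^t$ makes $2^t/(nm)$ *attempts*. An attempt with step size $h$ is:

1. If $F(z)=0$, stop.
2. Set $\tau=2[\langle F(z),z_0-z\rangle]_+/\|F(z)\|^2$ and $\beta=h/(\tau+h)$.
3. Set $\bar z=(1-\beta)z+\beta z_0$ and $\tilde z=\bar z-(1-\beta)hF(z)$.
4. Define $R(w)=w-\bar z+hF(w)$, and set $u=\tilde z$.
5. For $i=0,\dots,m-1$, replace $u$ by $\mathrm{Locate}(R,u,2^{-i}\|R(\tilde z)\|,n)$.
6. If $\|R(u)\|\le\frac12\|u-\tilde z\|$, *accept*: set $z=u$ and double the mode's step size. Otherwise halve that step size.

---

### 1.1 Preliminaries and Notation

Norms are Euclidean, and $[t]_+=\max\{t,0\}$. The operator $F$ is *$\mu$-strongly monotone* if $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$. It is *monotone* if this holds with $\mu=0$. A Lipschitz operator that is strongly monotone with $\mu>0$ is a bi-Lipschitz bijection.

We put $L:=s_1$ and assume $L>0$. The profile of a smooth function is the profile of its gradient. A smooth convex-concave function $\mathcal L(x,y)$ has the monotone saddle operator $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, whose zeros are its saddle points. Constants in $\mathcal O(\cdot)$ are universal, and $\widetilde{\mathcal O}$ also hides the logarithms specified in Section 2.

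We use the following form of Grünbaum's inequality (Grünbaum, 1960; Lovász & Vempala, 2007).

**Fact 1.** *Under a log-concave probability density on $\mathbb R^d$, every closed halfspace containing the centroid has probability at least $1/e$.*

### 1.2 Prior Work

**Anchoring and adaptivity.** Suh et al. (2023) chose the anchor coefficient from the current residual and thereby adapted to strong monotonicity. MA⁴EG combines this rule with the explicit steps of Lee & Kim (2021) and an estimate of $L$. Jiang & Yoon (2026) develop anchored extra-proximal methods for higher-order oracles. These guarantees do not depend on the decay of the Jacobian spectrum.

**Complexity in terms of the spectrum.** The effect of outlying eigenvalues on Krylov methods is classical (Axelsson & Lindskog, 1986; Moret, 1997). The closest work to ours is Liu et al. (2023). For $\mu$-strongly convex quadratics they obtain $\widetilde{\mathcal O}(\min_j\{j+\sqrt{s_j/\mu}\})$ gradients, together with lower bounds for Schatten classes. They also treat nonquadratic functions under pointwise spectral bounds, with polynomial dependence on a Lipschitz constant of the Hessian. We make no such assumption, and we show that the sum in the quadratic bound then becomes a product.

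**Cutting planes combined with gradient methods.** Bubeck & Lee (2016) obtain a rate governed by the smaller of the condition number and the dimension, up to logarithms. Dong et al. (2022), Fomin & Gasnikov (2026) and Lezane et al. (2026) exploit known low-dimensional blocks of variables. Under (2), the stiff directions are neither known nor fixed.

**Lower bounds.** We use the resisting oracle of Nemirovski & Yudin (1983) and its randomized form (Woodworth & Srebro, 2017; Carmon et al., 2020). Our instances descend from the linear chain for fixed-point problems (Park & Ryu, 2022) and the smoothed maximum of Guzmán & Nemirovski (2015). The new task is to keep such a chain hard while forcing the spectrum to decay at almost every point.

## 2 SA²EG

Each attempt in Algorithm 1 tries to solve the implicit anchored step $R(w)=0$ to relative accuracy. It uses the following routine, which makes $n$ evaluations.

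---

**Algorithm 2** $\mathrm{Locate}(R,u,\rho,n)$

If $\rho=0$, return $u$. Let $\gamma=\mathcal N(u,\frac{50\rho^2}{n}I)$ and $K_1=\mathbb R^d$.

For $i=1,\dots,n$:

1. Let $w_i$ be the centroid of $\gamma$ conditioned on $K_i$, and set $g_i=R(w_i)$.
2. Set $K_{i+1}=K_i\cap\{w:\langle g_i,w-w_i\rangle\le0\}$.

Return the projection of $u$ onto
$$Q=\{w:\ \langle g_i,w-w_i\rangle+\|w-w_i\|^2\le0\ \text{ for all } i\}.$$

---

The routine is always well defined. Each $K_i$ has positive measure by Fact 1. The closed convex set $Q$ contains the zero of $R$, because $R$ is $1$-strongly monotone.

We now state the guarantees. The iterate is held constant if the method stops at a zero. The method is not given the profile, $D$, $\mu$ or $\varepsilon$.

**Theorem 1 (Monotone).** *Let $F$ be monotone with profile $(s_j)$, and let $F(z^\star)=0$ with $\|z_0-z^\star\|\le D$. For $0<\varepsilon\le LD$, put $\Lambda=\log(2+LD/\varepsilon)+|\log(h_0L)|$. After*
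$$\mathcal O\bigl(\Lambda^5\,M(D/\varepsilon)\bigr)$$
*evaluations, the current iterate of Algorithm 1 and all later iterates satisfy $\|F(z)\|\le\varepsilon$.*

**Theorem 2 (Strongly monotone).** *If $F$ is also $\mu$-strongly monotone with $\mu>0$, the same conclusion holds after*
$$\mathcal O\bigl(\Lambda_\mu^5\,M(1/\mu)\log(2+LD/\varepsilon)\bigr)$$
*evaluations, where $\Lambda_\mu=\log(2+L/\mu)+|\log(h_0L)|+\log\log(3+LD/\varepsilon)$.*

For minimization we replace anchoring by momentum, as specified in Appendix A.

**Theorem 3 (Convex minimization).** *Let $f$ be convex with profile $(s_j)$, and let $z^\star$ be a minimizer with $\|z_0-z^\star\|\le D$. For $0<\varepsilon\le LD^2$, put $\Lambda_f=\log(2+LD^2/\varepsilon)+|\log(h_0L)|$. After*
$$\mathcal O\bigl(\Lambda_f^5\,M_{\rm cvx}(D^2/\varepsilon)\bigr)$$
*gradient evaluations, the current iterate of the momentum variant and all later iterates satisfy $f(z)-f(z^\star)\le\varepsilon$.*

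### 2.1 Discussion

The clock $\tau$ and its one-step identity come from MA⁴EG. The feature we exploit is that $\tau$ is a function of the current point alone. Steps of very different lengths and costs can therefore advance one clock in any order, and the method never has to identify the best $j$.

The acceptance test is a relative error criterion in the sense of Solodov & Svaiter (1999). The division of work among modes follows the idea of Luby et al. (1993). Locate is the center-of-gravity method (Levin, 1965; Newman, 1965) with a Gaussian in place of Lebesgue measure. The main new ingredient is its analysis under (2).

For a minimax example, suppose that $y\in\mathbb R^r$ and that $\mathcal L(\cdot,y)$ is $\lambda$-smooth for every $y$. Deleting $r$ rows and $r$ columns of $\nabla F$ leaves a matrix of norm at most $\lambda$, so we may take $s_{2r+1}\le\lambda$. Theorem 1 gives $\widetilde{\mathcal O}(r(1+\lambda D/\varepsilon))$ evaluations. The coupling strength and the smoothness in $y$ enter only through logarithms.

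Our results concern oracle complexity. The centroids are integrals in at most $n$ dimensions, of the kind approximated by random walks in Bertsimas & Vempala (2004), but we do not analyze that approximation. The constants are large. Unlike MA⁴EG, our method rejects some attempts.

### 2.2 Proof Outline

By Fact 1, the $n$ cuts in Locate leave Gaussian mass at most $e^{-n/e}$. We show that more mass would survive if the output were far from the zero of $R$.

The cuts involve only a subspace $W$ of dimension at most $n+2$. On $W$, consider the random point $R^{-1}(\xi)$, where $\xi$ is Gaussian and $R$ is compressed to $W$. Monotonicity implies that this point nearly satisfies every cut. Passing from $\xi$ to $R^{-1}(\xi)$ shrinks volume by a factor of at most
$$\prod_{j\le n+2}(1+hs_j).$$
A determinant does not depend on the singular vectors, which is why the stiff directions are allowed to move.

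It follows that an attempt with $h\approx1/s_j$ is accepted at a cost of $\widetilde{\mathcal O}(j)$ evaluations. Each accepted attempt increases $\tau$ by at least $h$, and $\|F(z)\|\le2D/\tau$. Multiplying the number of steps by their cost gives Theorem 1. Appendix B contains the full proofs.

## 3 Lower Bounds

An algorithm starts from $z_0=0$, queries points adaptively, and outputs a point. It may know the profile, $D$ and $\varepsilon$, and no span condition is imposed. Below, $c>0$ and $M_0$ are universal constants.

**Theorem 4 (Monotone).** *Fix a profile and $D,\varepsilon>0$ such that $M:=M(D/\varepsilon)\ge M_0$. There is a dimension in which the following holds. For every deterministic algorithm making at most $cM/\log^2M$ evaluations, there is a monotone $F$ with this profile and a zero of norm at most $D$ such that the output satisfies $\|F(z)\|>\varepsilon$.*

*For each $\varrho>0$, in a dimension that also depends on $\varrho$, the same conclusion holds with probability at least $1/2$ for every randomized algorithm whose queries and output have norm at most $\varrho$.*

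**Theorem 5 (Convex minimization).** *Both statements of Theorem 4 hold for convex functions with the given profile and a minimizer of norm at most $D$, with these changes: the oracle returns values and gradients, $M:=M_{\rm cvx}(D^2/\varepsilon)$, the budget is $cM/\log^{3/2}M$, and the conclusion is $f(z)-\min f>\varepsilon$.*

One family of instances serves all profiles in each case. Fix $n\ge2$.

**Instance 1: a randomly rescaled running minimum.** For $w\in\mathbb R^n$ and $1\le j\le n$, let
$$P_0(w)=1+\min\{1,w_1,\dots,w_n\},\quad P_j(w)=\min\{P_{j-1}(w),w_j\},\quad G_j=P_j-P_{j-1}. \tag{4}$$
Let $Z_1,\dots,Z_n$ be independent with density $\frac12e^{-|t|}$, and put $q=2\log_2n$. Let $X$ be the diagonal matrix whose entry $X_j$ is $e^{Z_j/q}$ clipped to $[\frac12,2]$. With $b_j=j/(2n)$, define
$$F_n(x)=\mathbb E\bigl[X\,G(Xx+b)\bigr]. \tag{5}$$

Row $j$ of $\nabla G$ vanishes unless $w_j$ is a record low. The random scaling leaves only $\mathcal O(\log^2n)$ contributing records in expectation, an effect familiar from smoothed analysis (Damerow et al., 2012). Since the noise is multiplicative, it does not disturb coordinates that the algorithm has yet to discover.

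**Instance 2: a maximum smoothed according to its tail weights.** Let $\ell=\log_2(1+2n)$, $\Theta=12n\ell$, and $\mathcal R=\{1,2,4,\dots\}\cap[1,n]$. On $\Sigma=\{p\in\mathbb R^n:p\ge0,\ \sum_jp_j\le1\}$, set
$$t_j(p)=\frac1{2n}+\sum_{i>j}p_i,\qquad H(p)=\frac12\|p\|^2+\frac12\sum_{r\in\mathcal R}\sum_{j=1}^n[t_j(p)-rp_j]_+^2,$$
and define
$$f_n(x)=\max_{p\in\Sigma}\Bigl\{\sum_{j=1}^np_j(\Theta-3j-x_j)-H(p)\Bigr\}. \tag{6}$$

Coordinate $j$ escapes smoothing at level $r$ only if $p_j\ge t_j/r$. At most $r\ell$ coordinates can do so at once.

Appendix C shows that both instances require $n$ queries, although their profiles are $\mathcal O(\log^2n/j)$ and $\mathcal O(\log^2n/j^2)$.

## 4 Conclusion

Under a pointwise spectral profile, the two quantities in (3) give the oracle complexity of monotone equations and of smooth convex minimization up to logarithms. They can be attained without knowing the profile. For power-law profiles, the classical accelerated exponents improve exactly when the singular values decay faster than $1/j$ and $1/j^2$, respectively.

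Two questions remain. The operator (5) is not constructed as a saddle operator, so we have not shown that Theorem 1 is optimal within the convex-concave subclass. It would also be valuable to replace the centroids by inexpensive matrix updates.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Algorithm Specifications

The momentum variant applies to $F=\nabla f$ and uses the update of Monteiro & Svaiter (2013). Its state is $(z,v,A)$, initially $(z_0,z_0,0)$. Lines 2 and 3 of Algorithm 1 are replaced by
$$a>0\ \text{ with }\ a^2=h(A+a),\qquad \bar z=\tilde z=\frac{Az+av}{A+a}.$$
On acceptance, the state becomes $(u,\ v-aF(u),\ A+a)$. Everything else is unchanged.

## B Omitted Proofs of Section 2

### B.1 The localization lemma

Let $F$ be monotone with profile $(s_j)$. Let $R(w)=w-\bar z+hF(w)$, and let $w^\star$ be its zero.

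**Lemma 1.** *Put $\Delta=\prod_{j=1}^{n+2}(1+hs_j)$. Suppose that $\|u-w^\star\|\le\rho$ and*
$$n\ge32000\log(16n\Delta). \tag{7}$$
*Then $\hat u=\mathrm{Locate}(R,u,\rho,n)$ satisfies $\|\hat u-w^\star\|\le\rho/2$.*

*Proof.* The case $\rho=0$ is trivial. Otherwise replace $R$ by $w\mapsto R(w^\star+\sigma w)/\sigma$, where $\sigma^2=50\rho^2/n$. We may thus assume that $w^\star=0$, $\gamma=\mathcal N(u,I)$ and $\rho^2=n/50$. Then $R=I+E$, where $E$ is monotone, $E(0)=0$, and $E$ has profile $(hs_j)$.

Suppose that $\|\hat u\|>\rho/2$. Every $g_i$ is then nonzero, since otherwise $Q=\{0\}$. For $K=K_{n+1}$, Fact 1 gives
$$\gamma(K)\le(1-1/e)^n\le e^{-n/e}. \tag{8}$$

*Step 1: a point strictly inside all cuts.* Write $\ell_i(w)=\langle g_i,w-w_i\rangle$ and $p=\hat u/2$. Since $0$ and $\hat u$ belong to $Q$,
$$\ell_i(p)\le-\tfrac12\bigl(\|w_i\|^2+\|w_i-\hat u\|^2\bigr)\le-\tfrac14\|\hat u\|^2\le-\rho^2/16. \tag{9}$$
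Also $\|\hat u-u\|\le\|u\|\le\rho$, so the segment $[0,\hat u]$ lies within distance $\rho$ of $u$.

*Step 2: a volume inequality.* Let $W=\operatorname{span}\{u,\hat u,g_1,\dots,g_n\}$. Let $\Pi$ be the orthogonal projection onto $W$, and let $\varphi$ be the standard Gaussian density on $W$. By symmetry of the Gaussian, $w_i\in u+\operatorname{span}\{g_1,\dots,g_{i-1}\}\subseteq W$. The set $K$ is invariant under translations in $W^\perp$, so
$$\gamma(K)=\int_{K\cap W}\varphi(w-u)\,dw.$$
The map $T=\Pi R|_W$ is Lipschitz and $1$-strongly monotone. It is therefore a bijection of $W$, and $T(w_i)=g_i$. We claim that every Borel function $\psi\ge0$ satisfies
$$\int_W\psi(T^{-1}\xi)\,d\xi\le\Delta\int_W\psi(w)\,dw. \tag{10}$$

For $v\in W^\perp$, define $T_v(w)=w+\Pi E(w+v)$ on $W$. By Fubini's theorem, for almost every $v$ the profile bound holds at almost every point of $v+W$. Compression does not increase singular values, so for such $v$ we have $\sigma_j(\nabla T_v)\le1+hs_j$ and $|\det\nabla T_v|\le\Delta$ almost everywhere. The change-of-variables formula for bi-Lipschitz maps proves (10) for $T_v$.

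Strong monotonicity gives $\|T_v^{-1}\xi-T^{-1}\xi\|\le hL\|v\|$. Letting $v\to0$ and applying Fatou's lemma proves (10) for continuous $\psi\ge0$. This is an inequality between Radon measures, so it extends to Borel $\psi$.

*Step 3: a random point nearly satisfies all cuts.* Draw $\xi$ from $\varphi$. Put $x=T^{-1}\xi$ and $\zeta=\xi-x=\Pi E(x)$. Monotonicity gives $\langle\zeta,x\rangle\ge0$, and hence
$$B:=\|\xi\|^2-\|x\|^2=2\langle\zeta,x\rangle+\|\zeta\|^2\ge0.$$
By (10), $\mathbb E\,e^{B/2}=\int_W\varphi(T^{-1}\xi)\,d\xi\le\Delta$. Also $\mathbb E\exp(\langle w_i,\xi\rangle-\frac12\|w_i\|^2)=1$. By Markov's inequality and a union bound, the event
$$\mathcal A=\Bigl\{B\le2\log(4\Delta),\quad\langle w_i,\xi\rangle-\tfrac12\|w_i\|^2\le\log(4n)\ \text{ for all } i\Bigr\}$$
has probability at least $1/2$.

Strong monotonicity of $T$ gives $\langle\xi-g_i,x-w_i\rangle\ge\|x-w_i\|^2$. On $\mathcal A$, it follows that
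$$\begin{aligned}
\ell_i(x)&\le\langle\zeta+w_i,x-w_i\rangle\\
&=\langle\zeta,x\rangle-2\langle\zeta,w_i\rangle+\langle w_i,\xi\rangle-\|w_i\|^2\\
&\le\langle\zeta,x\rangle+2\|\zeta\|^2+\langle w_i,\xi\rangle-\tfrac12\|w_i\|^2\\
&\le2B+\log(4n)\le4\log(16n\Delta)\le\rho^2/160.
\end{aligned} \tag{11}$$
The last inequality is (7).

*Step 4: too much mass survives.* Let $x'=0.9x+0.1p$. By (9) and (11), $x'\in K$ on $\mathcal A$. Since $\|0.1p-u\|\le\rho$, convexity of the squared norm gives
$$\|x'-u\|^2\le0.9\|x\|^2+10\rho^2\le\|\xi\|^2+n/5.$$
Apply (10) to $\psi(w)=\mathbf 1_K(0.9w+0.1p)\,\varphi(0.9w+0.1p-u)$. This yields
$$\tfrac12e^{-n/10}\le\Delta\,(0.9)^{-(n+2)}\,\gamma(K).$$
By (7), $\gamma(K)\ge e^{-0.21n}/(3\Delta)\ge e^{-n/4}$. This contradicts (8). □

### B.2 Accepted attempts

The next two lemmas apply to Algorithm 1 and to its momentum variant. Put $c_0=10^{-5}$.

**Lemma 2.** *There is a universal constant $C_0$ such that an attempt is accepted whenever, for some $j$,*
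$$hs_j\le c_0,\qquad n\ge C_0\,j\log(2+hL),\qquad 2^m\ge3(1+hL)^2.$$

*Proof.* We have $\log\Delta\le j\log(1+hL)+(n+2)c_0$, and $32000(n+2)c_0\le n/2$ for $n\ge4$. Thus (7) holds if $C_0$ is large enough.

Let $d_0=\|\tilde z-w^\star\|$, so that $d_0\le\|R(\tilde z)\|\le(1+hL)d_0$. Applying Lemma 1 $m$ times gives
$$\|u-w^\star\|\le2^{-m}(1+hL)d_0\le\frac{d_0}{3(1+hL)}.$$
Hence $\|R(u)\|\le d_0/3$ and $\|u-\tilde z\|\ge2d_0/3$. □

**Lemma 3.** *Let $j,S\ge1$ be integers, and let $h_*>0$ satisfy $h_*s_j\le c_0$. Put*
$$\lambda=1+\log(1+h_*L)+|\log(h_0/h_*)|,\qquad N=j\lambda^3S.$$
*Within $\mathcal O(N\log^2(2N))$ evaluations, the method either stops at a zero or accepts $S$ attempts with $h>h_*/2$.*

*Proof.* By Lemma 2, there is a mode with $nm=\mathcal O(j\lambda^2)$ whose attempts are accepted whenever $h\le h_*$.

This mode makes at most $[\log_2(h_*/h_0)]_+$ attempts before its step size exceeds $h_*/2$. At that time its step size is at most $\max\{h_0,h_*\}$, and afterwards it stays above $h_*/2$. From then on, its rejections outnumber its acceptances by at most $1+[\log_2(h_0/h_*)]_+$. Therefore $\mathcal O(\lambda S)$ attempts of this mode suffice.

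These attempts are completed by a round $t$ with $2^t=\mathcal O(N)$. An attempt costs at most $nm+2\le3nm$ evaluations, and round $t$ has at most $(t+1)^2$ modes. The total through that round is $\mathcal O((t+1)^22^t)$. □

### B.3 The clock

For $F(z)\ne0$, let $\tau(z)$ be the quantity in Line 2 of Algorithm 1. Monotonicity gives $\langle F(z),z_0-z\rangle\le\langle F(z),z_0-z^\star\rangle$, so
$$\tau(z)\,\|F(z)\|\le2D. \tag{12}$$
The following is the clock argument of Anonymous (2026), written for any point that passes our test.

**Lemma 4.** *Let $F$ be $\mu$-strongly monotone with $\mu\ge0$. If Algorithm 1 accepts $u$ and $F(u)\ne0$, then*
$$\tau(u)\ge\Bigl(1+\frac{\min\{\mu h,1\}}{23}\Bigr)\tau(z)+h.$$

*Proof.* Write $g=F(z)$, $g_+=F(u)$, $\tau=\tau(z)$, $t=\tau+h$ and $b=(\bar z-u)/h$. The definitions give
$$z-z_0=\tfrac th(z-u)-tb,\qquad u-z_0=\tfrac\tau h(z-u)-tb,$$
$$\tau g-tb=\tfrac th(u-\tilde z),\qquad g_+-b=R(u)/h.$$
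Let $\Phi(w,\theta)=\frac{\theta^2}2\|F(w)\|^2+\theta\langle F(w),w-z_0\rangle$, so that $\Phi(z,\tau)=0$. Substituting the first two identities and completing squares gives
$$\Phi(z,\tau)-\Phi(u,t)=\frac{\tau t}h\langle g_+-g,u-z\rangle+\frac12\|\tau g-tb\|^2-\frac{t^2}2\|g_+-b\|^2.$$
Put $\tau_+=2\langle g_+,z_0-u\rangle/\|g_+\|^2$. The left side equals $\frac t2(\tau_+-t)\|g_+\|^2$. Multiplying by $2h^2/t$ and using the acceptance test,
$$\begin{aligned}
h^2\|g_+\|^2(\tau_+-t)&=2\tau h\langle g_+-g,u-z\rangle+t\bigl(\|u-\tilde z\|^2-\|R(u)\|^2\bigr)\\
&\ge\tfrac34\,\tau\min\{\mu h,1\}\bigl(\|u-z\|^2+\|u-\tilde z\|^2\bigr).
\end{aligned} \tag{13}$$
In particular $\tau_+\ge t>0$, so $\tau_+=\tau(u)$.

If $\tau>0$, then $\langle g,\tilde z-z\rangle=-\frac12(1-\beta)h\|g\|^2$. Hence $(1-\beta)h\|g\|\le2\|\tilde z-z\|$, and this also holds when $\tau=0$. Since $hg_+=R(u)+\tilde z-u+(1-\beta)hg$,
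$$h^2\|g_+\|^2\le\bigl(\tfrac72\|u-\tilde z\|+2\|u-z\|\bigr)^2\le17\bigl(\|u-\tilde z\|^2+\|u-z\|^2\bigr).$$
Combining this with (13) and $3/68\ge1/23$ proves the claim. □

### B.4 Proofs of Theorems 1–3

In each proof, $j$ attains the relevant minimum in (3), and $c_0/0=\infty$. We may assume that the method has not stopped at a zero.

*Proof of Theorem 1.* Set $h_*=\min\{c_0/s_j,D/\varepsilon\}$. Then $c_0\le h_*L\le LD/\varepsilon$, so $\lambda=\mathcal O(\Lambda)$ in Lemma 3. By Lemma 4, the clock never decreases. It is at least $2D/\varepsilon$ after
$$S=\lceil4D/(\varepsilon h_*)\rceil=\mathcal O(1+s_jD/\varepsilon)$$
accepted attempts with $h>h_*/2$. From then on, (12) gives $\|F(z)\|\le\varepsilon$. In Lemma 3 we have $N=\mathcal O(\Lambda^3M(D/\varepsilon))$. Since $M(D/\varepsilon)\le1+LD/\varepsilon$, also $\log(2N)=\mathcal O(\Lambda)$. □

*Proof of Theorem 2.* Set $h_*=\min\{c_0/s_j,1/\mu\}$, so that $c_0\le h_*L\le L/\mu$. After $S$ accepted attempts with $h>h_*/2$, Lemma 4 gives
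$$\tau\ge\frac{h_*}2\Bigl(1+\frac{\mu h_*}{46}\Bigr)^{S-1}.$$
By (12), it suffices to take $S=\mathcal O((1+s_j/\mu)\log(2+LD/\varepsilon))$. Both $\lambda$ and $\log(2N)$ in Lemma 3 are $\mathcal O(\Lambda_\mu)$. □

*Proof of Theorem 3.* Consider an accepted attempt. Write $g=\nabla f(u)$, $A_+=A+a$, $v_+=v-ag$ and $f^\star=f(z^\star)$. Convexity and $a^2=hA_+$ give
$$\begin{aligned}
&A_+(f(u)-f^\star)-A(f(z)-f^\star)\\
&\quad\le A_+\langle g,u-\bar z\rangle+a\langle g,v-z^\star\rangle\\
&\quad=\frac{A_+}{2h}\bigl(\|R(u)\|^2-\|u-\bar z\|^2\bigr)+\frac12\|v-z^\star\|^2-\frac12\|v_+-z^\star\|^2.
\end{aligned}$$
The first term is nonpositive by the acceptance test. Summing over accepted attempts gives $A(f(z)-f^\star)\le D^2/2$ at all times. Moreover,
$$\sqrt{A_+}-\sqrt A\ge\frac a{2\sqrt{A_+}}=\frac{\sqrt h}2.$$
Set $h_*=\min\{c_0/s_j,D^2/\varepsilon\}$. After $S$ accepted attempts with $h>h_*/2$, we have $A\ge S^2h_*/8$. Thus $S=\mathcal O(1+\sqrt{s_jD^2/\varepsilon})$ suffices. Apply Lemma 3, in which $\lambda$ and $\log(2N)$ are $\mathcal O(\Lambda_f)$. □

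## C Omitted Proofs of Section 3

### C.1 Chains

Consider an oracle on $\mathbb R^n$ that returns a vector, possibly together with a scalar. Call it a *$\delta$-chain* if, for every $k\le n$ and every $x$ with $|x_j|\le\delta$ for all $j\ge k$:

- its answer at $x$ equals its answer at $(x_1,\dots,x_k,0,\dots,0)$;
- the returned vector is supported on the first $k$ coordinates.

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_1,\dots,u_n$. The *rotated oracle* evaluates the original at $U^\top z$ and multiplies the returned vector by $U$. Rotation preserves monotonicity, convexity and the profile.

**Lemma 5.** *Fix a $\delta$-chain with $\delta>0$ and an algorithm making at most $n-1$ queries.*

1. *If the algorithm is deterministic and $d=2n$, then for some $U$ its output on the rotated oracle satisfies $\langle u_n,z\rangle=0$.*
2. *Suppose that the algorithm is randomized, its queries and output have norm at most $\varrho$, and $d\ge n+2n^2\varrho^2/\delta^2$. Then for some $U$ its output satisfies $|\langle u_n,z\rangle|\le\delta$ with probability at least $1/2$.*

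*Proof.* By padding, let $z_1,\dots,z_{n-1}$ be the queries and $z_n$ the output. Run a simulation in which the $k$-th answer is computed with $u_{k+1},\dots,u_n$ replaced by zero. Then $z_k$ depends only on $u_1,\dots,u_{k-1}$ and the random seed. If
$$|\langle u_j,z_k\rangle|\le\delta\qquad\text{for all } j\ge k, \tag{14}$$
the chain property shows by induction that the simulation agrees with the true run.

In the deterministic case, choose $u_k$ orthogonal to $z_1,\dots,z_k$ and $u_1,\dots,u_{k-1}$.

In the randomized case, draw $U$ uniformly. Given $u_1,\dots,u_{k-1}$, each $u_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\langle u_j,z_k\rangle^2\le\varrho^2/(d-n)$. By Markov's inequality and a union bound, (14) has probability at least $1/2$. Averaging over $U$ gives a fixed $U$ for which this holds. □

### C.2 Proof of Theorem 4

**Lemma 6.** *Let $\delta=1/(8n)$. The operator $F_n$ in (5) is Lipschitz and has the following properties.*

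1. *It is monotone and has a zero of norm $4\sqrt n$.*
2. *It is a $\delta$-chain, and $\|F_n(x)\|\ge1/(2\sqrt n)$ whenever $|x_n|\le\delta$.*
3. *Almost everywhere, $\sum_j\sigma_j(\nabla F_n(x))=\mathcal O(\log^2n)$.*

*Proof.* The map $G$ is continuous and piecewise affine with finitely many pieces, and $X$ is bounded. Thus $F_n$ is Lipschitz.

*Part 1.* By (4), $G_j(w)\le0$, $w_j-P_j(w)\ge0$, and the product of these two numbers is zero. Take two points $w,w'$ and put $d_j=P_j(w)-P_j(w')$. The sign conditions give
$$\langle G(w)-G(w'),w-w'\rangle\ge\sum_{j=1}^n(d_j-d_{j-1})d_j\ge\tfrac12(d_n^2-d_0^2).$$
Now $P_n=\min\{2,w_1,\dots,w_n\}$, so $P_0=1+\min\{1,P_n\}$ and $|d_0|\le|d_n|$. Thus $G$ is monotone. So is each map $x\mapsto XG(Xx+b)$, and so is their average $F_n$.

At $x=(4,\dots,4)$, every coordinate of $Xx+b$ is at least $2$, and $G$ vanishes there.

*Part 2.* Write $w=Xx+b$. If $k<j$ and $|x_k|,|x_j|\le\delta$, then
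$$w_j-w_k\ge\frac1{2n}-4\delta=0. \tag{15}$$
When this holds for all $j>k$, the values $P_0,\dots,P_k$ are determined by $w_1,\dots,w_k$, and $P_j=P_k$ for $j>k$. This is the chain property.

If $|x_n|\le\delta$, then $w_n\le1$, so $\sum_jG_j(w)=P_n-P_0=-1$. Since $G\le0$ and $X_j\ge1/2$, the coordinates of $F_n(x)$ sum to at most $-1/2$. The norm bound follows from Cauchy–Schwarz.

*Part 3.* Call $j$ *active* if $G_j(w)<0$. Suppose that $G$ is differentiable at $w$. An inactive row of $\nabla G(w)$ is zero, because $G_j$ attains its maximum at $w$. Every row has norm at most $2$, because each $P_j$ is $1$-Lipschitz.

By Fubini's theorem and dominated convergence, $\nabla F_n(x)=\mathbb E[X\nabla G(w)X]$ for almost every $x$. The nuclear norm is convex and is at most the sum of the row norms. Therefore
$$\sum_j\sigma_j(\nabla F_n(x))\le8\,\mathbb E\,\#\{\text{active indices}\}. \tag{16}$$

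We first prove a bound on records. Let $Y_i$ be independent translates of variables with density $\frac12e^{-|t|}$. They satisfy $\mathbb P(Y_i\le t)\le e\,\mathbb P(Y_i\le t-1)$. The expected number of record lows with value in $(t-1,t]$ is at most
$$\sum_j\mathbb P(Y_j\le t)\prod_{i<j}\mathbb P(Y_i>t-1)\le e\sum_j\mathbb P(j\text{ is the first index with }Y_j\le t-1)\le e. \tag{17}$$

Fix $x$. Each $X_j$ is clipped with probability $n^{-2}$, so the event that some $X_j$ is clipped contributes at most $1$ to the expected count. We now count active indices on the complementary event.

An active index $j$ satisfies $w_j<P_0\le2$ and $w_j<w_i$ for all $i<j$. Since $b$ is increasing, also $X_jx_j<X_ix_i$ for all $i<j$. We divide the indices into three classes.

- *Indices with $|x_j|\le\delta$.* By (15), only the first of these can be active.
- *Indices with $x_j>\delta$.* An active one has $X_jx_j\in(\delta/2,2)$. Within this class, it is a record low of $Y_j=q\log x_j+Z_j$.
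- *Indices with $x_j<-\delta$.* Within this class, an active one is a record low of $Y_j=-q\log|x_j|-Z_j$. Put $\alpha=\max_i(-x_i)$. If $\alpha<6$, then $|X_jx_j|\in(\delta/2,12)$. If $\alpha\ge6$, then $X_jx_j<P_0\le\frac32-\frac\alpha2\le-\frac\alpha4$, so $|X_jx_j|\in[\alpha/4,2\alpha]$.

In each of the last two classes, the relevant values of $Y_j$ lie in a deterministic interval of length at most $q\log(192n)$. Covering it by unit intervals and applying (17), the expected number of active indices is at most
$$2+2e\bigl(1+q\log(192n)\bigr)=\mathcal O(\log^2n).$$
Now apply (16). □

*Proof of Theorem 4.* The definition of $M$ gives
$$s_j\ge\frac{M\varepsilon}{2jD}\qquad\text{for } j\le M/2. \tag{18}$$
Consider $F(x)=4\varepsilon\sqrt n\,F_n(4\sqrt n\,x/D)$. By Lemma 6, it is monotone and has a zero of norm $D$. It is a $\delta'$-chain with $\delta'=\delta D/(4\sqrt n)$, and its norm is at least $2\varepsilon$ whenever $|x_n|\le\delta'$. Its $j$-th singular value is
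$$\mathcal O\Bigl(\frac{\varepsilon\,n\log^2n}{jD}\Bigr)$$
for $j\le n$, and zero for $j>n$.

Take $n=\lfloor c_1M/\log^2M\rfloor$ with a small universal constant $c_1$. By (18), $F$ has the prescribed profile. Lemma 5 completes the proof, with $c\le c_1/2$ and $M_0$ sufficiently large. □

### C.3 Proof of Theorem 5

**Lemma 7.** *The function $f_n$ in (6) is convex and $1$-smooth, and has the following properties.*

1. *Its value and gradient oracle is a $\frac14$-chain.*
2. *It has a minimizer of norm $\Theta\sqrt n$, and $f_n(x)-\min f_n\ge\Theta/2$ whenever $|x_n|\le\frac14$.*
3. *Almost everywhere, $\sigma_j(\nabla^2f_n(x))\le36\ell^2/j^2$ for all $j$.*

*Proof.* The function $H$ is continuously differentiable and $1$-strongly convex. Hence the maximizer $p(x)$ in (6) is unique and $1$-Lipschitz, $f_n$ is convex, and $\nabla f_n=-p(x)$. We have $|\mathcal R|\le\ell$, $\sum_{r\in\mathcal R}r\le2n$, and
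$$\partial_jH(p)=p_j-\sum_{r\in\mathcal R}r[t_j-rp_j]_++\sum_{i<j}\sum_{r\in\mathcal R}[t_i-rp_i]_+. \tag{19}$$

*Part 1.* Let $|x_j|\le\frac14$ for $j\ge k$. Suppose that the last positive coordinate of $p=p(x)$ has index $i>k$. Then $t_i=1/(2n)$, and (19) gives
$$\partial_iH-\partial_kH\ge-1-p_k\ge-2.$$
Moving mass from $i$ to $k$ increases the objective in (6) at rate at least $3-\frac12-2>0$, a contradiction. Thus $p(x)$ is supported on the first $k$ coordinates. The same applies to the truncation of $x$, and the two objectives agree on that face of $\Sigma$.

*Part 2.* By (19), $\partial_jH(0)\ge-1$. At $x=(\Theta,\dots,\Theta)$, all partial derivatives of the objective at $p=0$ are therefore negative. So $p(x)=0$, this $x$ is a minimizer, and $\min f_n=-H(0)\le0$.

Since $t_j\le3/2$, we have $H\le2n\ell$ on $\Sigma$. If $|x_n|\le\frac14$, taking $p$ to be the last coordinate vector gives
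$$f_n(x)\ge\Theta-3n-\tfrac14-2n\ell\ge\Theta/2.$$

*Part 3.* Fix a point $x$ at which $p$ is differentiable, and let $A=\nabla^2f_n(x)\succeq0$. For $r\in\mathcal R$, put $J_r=\{j:rp_j\ge t_j\}$, evaluated at $p(x)$. The sequence $t_j$ is nonincreasing, $t_{j-1}\ge(1+1/r)t_j$ for $j\in J_r$, and $t_0/t_n\le1+2n$. Since $(1+1/r)^r\ge2$, it follows that
$$|J_r|\le r\ell.$$

Let $x'=x+\theta u$, $p'=p(x')$ and $v=Au$. Then $p'-p=-\theta v+o(\theta)$. The optimality conditions give
$$\langle\nabla H(p')-\nabla H(p),p'-p\rangle\le-\langle x'-x,p'-p\rangle.$$
Every summand of $H$ is convex, so it contributes a nonnegative amount to the left side. The summands with index $r$ and $j\notin J_r$ are quadratic near $p$. Keeping only these, dividing by $\theta^2$ and letting $\theta\to0$, we get
$$\langle u,Au\rangle\ge\sum_{j\notin J_r}(V_j-rv_j)^2,\qquad V_j:=\sum_{i>j}v_i.$$

Now impose the linear conditions $v_j=0$ for $j\in J_r$ and $\sum_jv_j=0$. There are at most $r\ell+1$ of them. They imply $2\sum_jv_jV_j=-\|v\|^2$, and hence
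$$\langle u,Au\rangle\ge r^2\|v\|^2-2r\sum_{j=1}^nv_jV_j\ge r^2\|Au\|^2.$$
This inequality fails for every nonzero $u$ in the span of the eigenvectors of $A$ with eigenvalue greater than $r^{-2}$. That span therefore has dimension at most $r\ell+1$.

For $3\ell\le j\le n$, take the largest power of two $r\le j/(3\ell)$. Then $j\ge r\ell+2$, so $\sigma_j(A)\le r^{-2}\le36\ell^2/j^2$. For $j<3\ell$, the bound follows from $\|A\|\le1$. □

*Proof of Theorem 5.* With $M=M_{\rm cvx}(D^2/\varepsilon)$, the definition gives
$$s_j\ge\frac{M^2\varepsilon}{4j^2D^2}\qquad\text{for } j\le M/2.$$
Consider $f(x)=(4\varepsilon/\Theta)\,f_n(\Theta\sqrt n\,x/D)$. By Lemma 7, it has a minimizer of norm $D$. Its oracle is a $\delta'$-chain with $\delta'=D/(4\Theta\sqrt n)$, and its optimality gap is at least $2\varepsilon$ whenever $|x_n|\le\delta'$. Its $j$-th Hessian eigenvalue is
$$\mathcal O\Bigl(\frac{\varepsilon\,n^2\log^3n}{j^2D^2}\Bigr)$$
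for $j\le n$, and zero for $j>n$.

For $n=\lfloor c_1M/\log^{3/2}M\rfloor$ with a small universal constant $c_1$, the function has the prescribed profile. Lemma 5 completes the proof. □
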